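# A SHORT PROOF OF THE MINIMUM PRINCIPLE-TYPE OPTIMALITY CONDITIONS FOR PARETO PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the necessary optimality conditions of Giorgi, Jiménez and Novo for finite-dimensional Pareto problems with a convex set constraint, which need not be closed or have interior points. The equality constraints are continuous near the solution and Fréchet differentiable at it. The objectives and the active inequality constraints are Hadamard differentiable there, with convex derivatives in the case of the multiplier rule. The inactive constraints are upper semicontinuous there. The multipliers and the subgradients are obtained together, as a limit, from fixed points of one explicit map. The same lemma gives the rule for an arbitrary set constraint under the generalized Bender constraint qualification.

**AMS Subject Classification:** 90C29, 90C46

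**Key Words:** Pareto problems, minimum principle, Fritz John conditions, Hadamard derivative, Brouwer's theorem

## 1. Introduction

A minimum principle states that, at a solution of a constrained problem, some nontrivial Lagrangian has no descent direction pointing into the constraint set. For continuously differentiable data such conditions go back to Mangasarian and Fromovitz [13]. They then have a short proof by penalization: one minimizes a quadratic penalty, normalizes the constraint violations and passes to the limit. See McShane [14] and, for a closed set constraint, Bertsekas and Ozdaglar [1].

That proof fails when the data are differentiable only at the solution, since the penalty cannot be differentiated at its minimizers. Halkin [7] and Blot [2] use instead an implicit function theorem derived from Brouwer's theorem. Di [5] allows a closed convex set constraint.

Giorgi, Jiménez and Novo [6, Theorem 3.2] treat Pareto problems with Hadamard differentiable objectives and inequalities and any convex set constraint. Their proof first disposes of three degenerate cases. It then invokes a Lyusternik-type theorem [11, Theorem 3.2] and a theorem of the alternative [10, Theorem 3.9].

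The most direct earlier argument known to us is that of Michel [15], as presented by Yilmaz [17] for linear derivatives and no set constraint. Related arguments appear in [3, 4]. One forms a convex image set and supposes that it is a neighborhood of the origin. One then chooses preimages of the coordinate directions and reaches a contradiction through a fixed point theorem. A supporting hyperplane gives the multipliers, whose signs are checked afterwards. To adapt this to [6], one also needs a subdifferential sum rule to produce the subgradients.

In this paper we return to the penalty proof. We freeze the derivatives at the solution and replace minimization by a fixed point of a projected gradient step. This yields the multipliers, their signs and the subgradients at once. There are no degenerate cases and nothing is inverted. No image set is separated, and no theorem of the alternative or sum rule is used.

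The ingredients have precedents. Normalized violations come from the penalty method [14, 1]. The projection map is the standard device for proving the Hartman–Stampacchia theorem [8, 12]. Ivanov [9] obtains multipliers from a Kakutani fixed point for Fréchet differentiable problems without a set constraint. His argument needs convex sets of normalized multipliers, and this convexity generally fails in the presence of equality constraints. Our contribution is the way these ideas are combined in Lemma 3.1.

Section 2 lists the textbook facts that we use. Section 3 proves both parts of [6, Theorem 3.2] and shows that this theorem in turn implies Brouwer's. Section 4 deduces the result for an arbitrary set constraint [6, Theorem 4.1].

## 2. Notations and Preliminaries

Inequalities between vectors are understood componentwise, and the norm is Euclidean. The polar of $D\subset\mathbb R^n$ is $D^*=\{w:\langle w,y\rangle\le0\ \ \forall y\in D\}$. The Bouligand tangent cone to $M$ at $x_0\in M$ is

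$$T(M,x_0)=\{v:\ \exists\, t_l\to0^+,\ \exists\, v_l\to v\ \text{ with } x_0+t_lv_l\in M\}.$$

It is a closed cone containing $0$. If $M$ is convex, then $M-x_0\subset T(M,x_0)\subset\operatorname{cl}\operatorname{cone}(M-x_0)$, and hence $T(M,x_0)^*=(M-x_0)^*$.

The support function of a nonempty compact set $Z$ is the continuous function $\sigma_Z(v)=\max_{\xi\in Z}\langle\xi,v\rangle$.

**Definition 2.1.** A function $\varphi:\mathbb R^n\to\mathbb R$ is Hadamard differentiable at $x_0$ if the finite limit

$$d\varphi(x_0,v)=\lim_{(t,u)\to(0^+,v)}\frac{\varphi(x_0+tu)-\varphi(x_0)}{t}$$

exists for every $v$. This limit is positively homogeneous in $v$. The Hadamard subdifferential is

$$\partial_H\varphi(x_0)=\{\xi:\ \langle\xi,v\rangle\le d\varphi(x_0,v)\ \ \forall v\in\mathbb R^n\}.$$

We use three classical facts.

**(F1)** (Brouwer.) A continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

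**(F2)** The nearest point projection $\pi_E$ onto a nonempty closed convex set $E$ is continuous. If $\pi_E(u+w)=u$, then $\langle w,x-u\rangle\le0$ for all $x\in E$ [12, Chapter I].

**(F3)** If $\rho:\mathbb R^n\to\mathbb R$ is convex and positively homogeneous, then $\{\xi:\langle\xi,\cdot\rangle\le\rho\}$ is nonempty, compact and convex, and its support function is $\rho$ [16, Theorem 23.4].

Let $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^r$ and $Q\subset\mathbb R^n$. Put $H=\{x:h(x)=0\}$ and $S=\{x\in H:g(x)\le0\}$. The problem is

$$\text{(MP)}\qquad \operatorname{Min}\{f(x):\ x\in S\cap Q\}.$$

We write $x_0\in\operatorname{LWMin}(f,S\cap Q)$ if $x_0\in S\cap Q$ and no $x\in S\cap Q$ in some neighborhood of $x_0$ satisfies $f(x)<f(x_0)$. With $J_0=\{j:g_j(x_0)=0\}$, the assumptions are the following.

(a) $h$ is continuous near $x_0$ and has a Fréchet derivative $A=\nabla h(x_0)$ at $x_0$.

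(b) All $f_i$ and all $g_j$ with $j\in J_0$ are Hadamard differentiable at $x_0$.

(c) All $g_j$ with $j\notin J_0$ are upper semicontinuous at $x_0$.

In [6], continuity of the inactive constraints is assumed in Lemma 3.1 and used in the proofs of Theorems 3.2 and 4.1, although their statements do not repeat it. Assumption (c) is weaker than that, and it cannot be dropped (Example 3.4).

As in [6], let

$$C_0(S,x_0)=\{v:\ Av=0,\ dg_j(x_0,v)<0\ \ \forall j\in J_0\},$$
$$C_0(F,x_0)=\{v:\ df_i(x_0,v)<0\ \ \forall i\}.$$

Denote by $\varphi_1,\dots,\varphi_N$ the functions $f_i-f_i(x_0)$, $i=1,\dots,p$, followed by the $g_j$, $j\in J_0$. They all vanish at $x_0$. The next observation is standard.

**Proposition 2.2.** *Let $Q$ be arbitrary, let $x_0\in\operatorname{LWMin}(f,S\cap Q)$, and assume (b) and (c). Then*

$$\max_{1\le s\le N}d\varphi_s(x_0,v)\ge0\qquad\forall v\in T(H\cap Q,x_0).$$

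*Proof.* Let $x_l=x_0+t_lv_l\in H\cap Q$ with $t_l\to0^+$ and $v_l\to v$. If the maximum were negative, then $\varphi_s(x_l)<0$ for all $s$ and all large $l$. By (c), the inactive constraints would also hold at $x_l$ for large $l$. Thus $x_l\in S\cap Q$ and $f(x_l)<f(x_0)$, a contradiction. □

## 3. Fritz John Conditions with a Convex Set Constraint

All the work is done in the following lemma.

**Lemma 3.1.** *Let $Q$ be convex, let $x_0\in H\cap Q$, and assume (a). Let $Z\subset\mathbb R^n$ be a nonempty compact convex set with $\sigma_Z\ge0$ on $T(H\cap Q,x_0)$. Then there exist $\xi\in Z$, $\alpha\ge0$ and $\nu\in\mathbb R^r$ such that $\alpha+\|\nu\|=1$ and*

$$0\in\alpha\xi+A^{\top}\nu+T(Q,x_0)^*.\tag{3.1}$$

*Proof.* We may take $x_0=0$. Fix $\varepsilon>0$ and a compact convex set $E$ with $0\in E\subset Q$. For all small $t\in(0,1]$, the function $h_t(u)=h(tu)/t$ is continuous on $E$, and

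$$\|h_t(u)-Au\|\le\varepsilon\quad\forall u\in E,\tag{3.2}$$

$$\text{no } u\in E \text{ satisfies both } h_t(u)=0 \text{ and } \sigma_Z(u)\le-\varepsilon.\tag{3.3}$$

Continuity and (3.2) follow from (a). If (3.3) failed for a sequence $t_l\to0^+$ at points $u_l\in E$, then $t_lu_l\in H\cap Q$. A cluster point $v$ of $(u_l)$ would lie in $T(H\cap Q,0)$ and satisfy $\sigma_Z(v)\le-\varepsilon$, contrary to the hypothesis.

Fix such a $t$. On $E\times Z$ define the continuous functions

$$\alpha=\max\{\langle\xi,u\rangle+\varepsilon,\,0\},\qquad \nu=h_t(u).$$

By (F1), the map

$$(u,\xi)\longmapsto\big(\pi_E(u-\alpha\xi-A^{\top}\nu),\ \pi_Z(\xi+u)\big)$$

has a fixed point $(u,\xi)\in E\times Z$. We apply (F2) to each component. The second gives $\langle\xi,u\rangle=\sigma_Z(u)$, so $(\alpha,\nu)\ne0$ by (3.3). The first, together with (3.2), gives for every $x\in E$

$$\begin{aligned}
\langle\alpha\xi+A^{\top}\nu,x\rangle&\ge\alpha\langle\xi,u\rangle+\langle\nu,Au\rangle\\
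&=\alpha(\alpha-\varepsilon)+\|\nu\|^2+\langle\nu,Au-h_t(u)\rangle\\
&\ge-\varepsilon(\alpha+\|\nu\|).
\end{aligned}$$

Now let $(q_k)$ be a dense sequence in $Q$. Take $\varepsilon=1/l$ and $E=\operatorname{co}\{0,q_1,\dots,q_l\}$, and divide the last inequality by $\alpha+\|\nu\|$. We obtain $\xi_l\in Z$, $\alpha_l\ge0$ and $\nu_l$ with $\alpha_l+\|\nu_l\|=1$ and

$$\langle\alpha_l\xi_l+A^{\top}\nu_l,q_k\rangle\ge-1/l\qquad\forall k\le l.$$

A cluster point $(\xi,\alpha,\nu)$ of this bounded sequence satisfies $\langle\alpha\xi+A^{\top}\nu,x\rangle\ge0$ for every $x=q_k$, hence for every $x\in Q$. This is (3.1). □

The two parts of the theorem correspond to two choices of $Z$: a ball, and the convex hull of the subdifferentials.

**Theorem 3.2** (Giorgi, Jiménez and Novo [6]). *Let $Q$ be convex, let $x_0\in\operatorname{LWMin}(f,S\cap Q)$, and assume (a), (b) and (c).*

*(i) Under the regularity condition*

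$$(R_1)\qquad 0\in A^{\top}\nu+T(Q,x_0)^*\ \Rightarrow\ \nu=0,$$

*one has $C_0(S,x_0)\cap T(Q,x_0)\cap C_0(F,x_0)=\emptyset$.*

*(ii) If all $df_i(x_0,\cdot)$ and all $dg_j(x_0,\cdot)$, $j\in J_0$, are convex, then there is a nonzero $(\lambda,\mu,\nu)\in\mathbb R^p\times\mathbb R^{J_0}\times\mathbb R^r$ with $(\lambda,\mu)\ge0$ and*

$$0\in\sum_{i=1}^p\lambda_i\partial_Hf_i(x_0)+\sum_{j\in J_0}\mu_j\partial_Hg_j(x_0)+\sum_{k=1}^r\nu_k\nabla h_k(x_0)+T(Q,x_0)^*.\tag{3.4}$$

*Proof.* Write $T=T(H\cap Q,x_0)$.

(i) Suppose that $v$ lies in the intersection. By Proposition 2.2, $v\notin T$. In particular $v\ne0$, and we may assume $\|v\|=1$. Since $T$ is a closed cone not containing $v$, the number

$$\delta=\max\{\langle v,u\rangle:\ u\in T,\ \|u\|\le1\}$$

lies in $[0,1)$. Let $Z$ be the closed ball with center $-v$ and radius $\delta$. Then $\sigma_Z(u)=\delta\|u\|-\langle v,u\rangle\ge0$ on $T$, so Lemma 3.1 applies. As $v\in T(Q,x_0)$ and $Av=0$, relation (3.1) gives

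$$0\le\alpha\langle\xi,v\rangle\le\alpha(\delta-1).$$

Hence $\alpha=0$ and $\|\nu\|=1$, and (3.1) contradicts $(R_1)$.

(ii) Let $Z=\operatorname{co}\bigcup_{s}\partial_H\varphi_s(x_0)$. By (F3), each $\partial_H\varphi_s(x_0)$ is nonempty, compact and convex. Therefore $Z$ is the compact set of all sums

$$\xi=\sum_{s=1}^N\theta_s\xi_s,\qquad \xi_s\in\partial_H\varphi_s(x_0),\quad\theta_s\ge0,\quad\sum_{s=1}^N\theta_s=1.$$

Again by (F3), $\sigma_Z=\max_s d\varphi_s(x_0,\cdot)$, which is nonnegative on $T$ by Proposition 2.2. Take $\xi,\alpha,\nu$ from Lemma 3.1, write $\xi$ as above, and put $(\lambda,\mu)=\alpha\theta$. Then (3.1) gives (3.4), and $\sum_i\lambda_i+\sum_j\mu_j+\|\nu\|=1$. □

The rest of this section comments on the proof and is not needed for it.

**Remark 3.3.** The contradiction in part (i) used only that $v\in\operatorname{Ker}A\cap T(Q,x_0)$ and $v\notin T$. Thus, for convex $Q$ and $x_0\in H\cap Q$, conditions (a) and $(R_1)$ imply

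$$\operatorname{Ker}A\cap T(Q,x_0)=T(H\cap Q,x_0),$$

the inclusion $\supset$ being immediate. This is the equality that [6] imports from [11].

**Example 3.4.** Assumption (c) cannot be replaced by directional differentiability of the inactive constraints along rays. Let $Q=\mathbb R^2$, $x_0=0$, $f(x)=x_1$ and $h(x)=x_2-x_1^2$. Let $g=1$ on $H\setminus\{0\}$ and $g=-1$ elsewhere.

A ray from the origin meets $H\setminus\{0\}$ at most once, so $g$ has derivative zero at the origin along every ray. The origin is the only feasible point, $J_0=\emptyset$, and (a), (b) and $(R_1)$ hold. However, $v=(-1,0)$ violates (i). Part (ii) also fails, because $\nabla f(0)$ and $\nabla h(0)$ are linearly independent.

**Remark 3.5.** Any proof of Theorem 3.2(ii) also proves Brouwer's theorem, so (F1) is not a stronger tool than the statement requires.

Suppose that a continuous map $\psi$ of the closed unit ball $B\subset\mathbb R^r$ into itself has no fixed point. On $Q=\mathbb R^r\times\mathbb R$ define

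$$f(y,s)=s,\qquad h(y,s)=y-s^2\psi\big(\pi_B(y/s^2)\big)\ \ (s\ne0),\qquad h(y,0)=y.$$

Since $\|h(y,s)-y\|\le s^2$, the function $h$ is continuous everywhere and has the Fréchet derivative $(y,s)\mapsto y$ at the origin. A zero of $h$ with $s\ne0$ would make $y/s^2$ a fixed point of $\psi$. Hence $H=\{0\}$, and the origin minimizes $f$ on $H$. Condition (3.4) now reads $(\nu,\lambda)=0$, contradicting Theorem 3.2(ii).

## 4. Fritz John Conditions with an Arbitrary Set Constraint

The multiplier rule of [6] for an arbitrary set follows by applying Lemma 3.1 to the linearized constraints.

**Theorem 4.1** (Giorgi, Jiménez and Novo [6]). *Let $Q$ be arbitrary and let $x_0\in\operatorname{LWMin}(f,S\cap Q)$. Assume (a), (b), (c) and the convexity hypothesis of Theorem 3.2(ii). Let $P$ be a convex set containing $0$ and satisfying the generalized Bender constraint qualification*

$$\text{(GBCQ)}\qquad\operatorname{Ker}A\cap P\subset T(H\cap Q,x_0).$$

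*Then the conclusion of Theorem 3.2(ii) holds with $P^*$ in place of $T(Q,x_0)^*$.*

*Proof.* Put $\tilde h(x)=A(x-x_0)$, $\tilde H=\tilde h^{-1}(0)$ and $\tilde Q=x_0+P$. Since $T(H\cap Q,x_0)$ is a closed cone, (GBCQ) gives

$$T(\tilde H\cap\tilde Q,x_0)\subset\operatorname{cl}\operatorname{cone}(\operatorname{Ker}A\cap P)\subset T(H\cap Q,x_0).$$

By Proposition 2.2, Lemma 3.1 therefore applies to $\tilde h$, $\tilde Q$ and $Z=\operatorname{co}\bigcup_s\partial_H\varphi_s(x_0)$. As $T(\tilde Q,x_0)^*=P^*$, it yields $0\in\alpha\xi+A^{\top}\nu+P^*$. It remains to put $(\lambda,\mu)=\alpha\theta$, as in the proof of Theorem 3.2(ii). □
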